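# The Exact Limit of Efficient Linear Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The margin of a linear classifier changes under linear preprocessing, but the distribution of its outputs does not. Suppose that some linear classifier has a given output distribution on the training data. How small a loss can then be reached in polynomial time? We determine this limit exactly for every finitely supported rational output distribution, every fixed number of outputs, and a broad class of bounded losses. A semidefinite program attains it, and improving on it by any constant is NP-hard.

For two classes and a given distribution of signed margins, the limit is half the minimal hinge loss. The sphered support vector machine, followed by a choice of offset, is therefore optimal among all polynomial-time methods that return a hyperplane or any function of a fixed number of halfspaces. For three or more classes, convex losses are not optimal.

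## 1 Introduction

Support vector machines (SVMs) minimize the hinge loss because minimizing the number of errors is intractable. On noisy data the two objectives can disagree badly. Could another efficient machine guarantee fewer errors?

Hochreiter, Mohr and Obermayer argued that neither a machine nor its guarantee should depend on the coordinates of the data. They replaced the radius–margin ratio by the ratio of the output range to the margin. Bounding the range by the Euclidean norm of the outputs led them to the sphered SVM (S-SVM). The same ratio is the relative margin of Shivaswamy and Jebara (2010).

These quantities alone cannot control the generalization error, since linearly independent points admit arbitrary outputs $\pm1$. We show that, together with the noise rate, they exactly determine the error that efficient training can guarantee. We obtain this from a theorem about the entire output distribution.

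Two lines of earlier work are closest. The first compares the SVM with restricted competitors. The hinge loss is optimal among convex losses up to a factor of two (Ben-David et al., 2012), and kernels give limited improvements (Daniely et al., 2014).

The second treats all efficient algorithms. It is NP-hard to find a halfspace with error $1/2-\epsilon$ when one with error $\epsilon$ exists (Feldman et al., 2009; Guruswami and Raghavendra, 2009), even if functions of several halfspaces are allowed (Ghoshal and Saket, 2021). A fixed Euclidean margin makes the problem tractable (Ben-David and Simon, 2000), with a nearly determined dependence on the margin (Diakonikolas et al., 2019). These results do not give the attainable error for a prescribed relative margin or margin distribution.

We go beyond them in two respects. First, our upper and lower bounds coincide, for each output distribution. Secondly, they cover nonconvex losses, multiclass classifiers and networks of fixed width in one statement.

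Matching a semidefinite program with a dictatorship test is the idea of Raghavendra (2008), whose theorem concerns finite constraint satisfaction problems and assumes the Unique Games Conjecture. We need no such conjecture. Instead we use the folding and decoding methods of Khot and Saket (2011) and Guruswami et al. (2016).

## 2 The Moment Machine

### 2.1 Output Profiles

A sample consists of $L$ rational vectors $x^i\in\mathbb R^N$ with labels $y_i$ in a finite set $\mathcal Y$. Repetitions are allowed. Running times are measured in the encoding length of the sample. All other parameters are constants.

A **profile** is a distribution $P$ on $\Sigma\times\mathcal Y$, where $\Sigma\subset\mathbb Q^K$ is finite. The sample **$\delta$-realizes** $P$ if there are an affine map $f:\mathbb R^N\to\mathbb R^K$ and points $t^i\in\Sigma$ such that

- $\|f(x^i)-t^i\|_\infty\le\delta$ for every $i$;
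- the empirical distribution of $(t^i,y_i)$ is within total variation distance $\delta$ of $P$.

For $\delta=0$ we say that it realizes $P$ exactly. The property is invariant under invertible affine transformations of the data.

The learner does not know $f$. It selects an affine map $g:\mathbb R^N\to\mathbb R^J$ and incurs the risk

$$R(g)=\frac1L\sum_{i=1}^L\ell\big(g(x^i),y_i\big).$$

A *step function* on $\mathbb R^J$ depends only on the signs, in $\{-,0,+\}$, of finitely many affine forms. We assume that each $\ell(\cdot,y)$ takes values in $[0,1]$, is upper semicontinuous, is a uniform limit of step functions, and can be evaluated efficiently to any fixed accuracy.

Examples are binary and multiclass misclassification with ties counted as errors, the ramp loss, and the sigmoid loss. So is the normalized squared error of a network with $J$ sigmoid units and a fixed output layer.

### 2.2 The Limit

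A **split** $Q$ of $P$ is a distribution of pairs $(\mu,y)$, where $\mu$ is a distribution on $\Sigma$, such that drawing $t\sim\mu$ gives $(t,y)\sim P$. One may think of $\mu$ as the learner's uncertainty about $f$ at one data point. Write $m_\mu$ and $C_\mu$ for its mean and covariance.

A **rounding** is a tuple $\theta=(A,b,B_1,\dots,B_r)$, with $r$ arbitrary, $b\in\mathbb R^J$ and $A,B_j\in\mathbb R^{J\times K}$. It defines the possibly degenerate Gaussian

$$G_\theta(m,C)=\mathcal N\Big(Am+b,\ \sum_{j=1}^rB_jCB_j^T\Big).$$

We set

$$\operatorname{val}(Q)=\inf_\theta\ \mathbb E_{(\mu,y)\sim Q}\ \mathbb E_{s\sim G_\theta(m_\mu,C_\mu)}\,\ell(s,y),\qquad \Theta(P)=\sup_Q\operatorname{val}(Q).\tag{1}$$

Theorems 1 and 2 show that $\Theta(P)$ is the limit of efficient training.

### 2.3 New Machine

Collect the coefficients and offsets of an affine map to $\mathbb R^K$ in a vector $w$, so that its value at $x^i$ is $X_iw$ for a known matrix $X_i$. The **moment machine** seeks a vector $w$, a matrix $Z$, and distributions $\mu_i$ on $\Sigma$ with

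$$\begin{pmatrix}1&w^T\\ w&Z\end{pmatrix}\succeq0,\qquad m_i:=X_iw,\qquad M_i:=X_iZX_i^T,\tag{2}$$

$$\|m_i-\mathbb E_{\mu_i}t\|_\infty\le\delta',\qquad \|M_i-\mathbb E_{\mu_i}tt^T\|_\infty\le\delta'\quad\text{for all }i,\tag{3}$$

$$\Big|\frac1L\sum_{i:\,y_i=y}\mu_i(t)-P(t,y)\Big|\le\delta'\quad\text{for all }(t,y).\tag{4}$$

The norms are entrywise. This is a semidefinite program, and it is affine invariant.

For a rounding $\theta$ and $\kappa>0$, the machine draws independent vectors $w_j\sim\mathcal N(0,Z-ww^T)$ and $\xi\sim\mathcal N(0,I_J)$. It forms the affine map with values

$$g(x^i)=AX_iw+\sum_{j=1}^rB_jX_iw_j+b+\kappa\xi.\tag{5}$$

It tries a fixed finite list of pairs $(\theta,\kappa)$ and keeps the best map.

**Theorem 1 (Attainable Risk)** *For every $P$, $\ell$ and $\epsilon\in(0,1)$ there are $\delta,\delta'>0$ and a finite list such that the following holds. On every sample that $\delta$-realizes $P$, the moment machine runs in polynomial time and, with probability at least $0.99$, returns $g$ with $R(g)\le\Theta(P)+\epsilon$.*

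**Proof.** Step 1 chooses the list, Step 2 solves the program, and Step 3 evaluates the rounding.

*Step 1: A finite list suffices.*

Define

$$\varphi_{\theta,\kappa}(m,C,y)=\mathbb E\,\ell(s+\kappa\xi,y),\qquad s\sim G_\theta(m,C).$$

Gaussian smoothing makes this continuous in $m$, $C$ and the entries of $\theta$. For every split,

$$\operatorname{val}(Q)=\inf_{\theta,\ \kappa>0}\mathbb E_Q\,\varphi_{\theta,\kappa}(m_\mu,C_\mu,y).\tag{6}$$

Here "$\le$" holds because $\kappa\xi$ is a random change of $b$. The reverse inequality follows as $\kappa\to0$ from upper semicontinuity and Fatou's lemma. Rational $\theta$ and $\kappa$ suffice. By (6), $\operatorname{val}$ is upper semicontinuous on the weakly compact set of splits, so the supremum in (1) is attained.

For $\delta'\le1$, let $\mathcal M_{\delta'}$ be the set of distributions of tuples $(\mu,y,m,M)$ that satisfy $M\succeq mm^T$ and (3) almost surely, and satisfy (4) with the average replaced by an expectation. These sets are compact and nested. Their intersection $\mathcal M_0$ is the set of splits.

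By (6), the open sets

$$\big\{\mathbb E\,\varphi_{\theta,\kappa}(m,M-mm^T,y)<\Theta(P)+\epsilon/2\big\}\tag{7}$$

cover $\mathcal M_0$. A finite subcover gives the list. By compactness it also covers $\mathcal M_{\delta'}$ for some rational $\delta'>0$.

*Step 2: Solving the program.*

Delete redundant coordinates, so that the vectors $(x^i,1)$ span their space. The feasible set then lies in a ball of radius $2^{\mathrm{poly}}$.

Take $\delta$ sufficiently small. The coefficients $w$ of $f$, the matrix $Z=ww^T$ and the point masses at $t^i$ satisfy the constraints with tolerance $\delta'/2$. This slack also permits a rational approximation of $P$ in (4). Add a small multiple of the identity to $Z$, and move each $\mu_i$ slightly toward the uniform distribution. This shows that the feasible set contains a ball of radius $2^{-\mathrm{poly}}$ in the affine space $\sum_t\mu_i(t)=1$. The ellipsoid method therefore finds a feasible point in polynomial time.

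*Step 3: Rounding.*

The empirical distribution of $(\mu_i,y_i,m_i,M_i)$ lies in $\mathcal M_{\delta'}$, so it satisfies (7) for some listed pair. By (5),

$$\mathbb E\,\ell(g(x^i),y_i)=\varphi_{\theta,\kappa}(m_i,M_i-m_im_i^T,y_i).$$

Hence $\mathbb E R(g)<\Theta(P)+\epsilon/2$.

Polynomial numerical precision costs at most $\epsilon/4$. Indeed, $\ell$ is uniformly close to a step function, and the term $\kappa\xi$ makes it unlikely that $g(x^i)$ lies near one of its hyperplanes. By Markov's inequality, a trial has risk at most $\Theta(P)+\epsilon$ with probability at least $\epsilon/8$. Thus $O(1/\epsilon)$ trials per pair suffice. ■

## 3 The Matching Lower Bound

Call a split *rational* if it has finitely many pairs $(\mu,y)$ and all probabilities involved are rational. These pairs are its *types*.

**Theorem 2 (Hardness Bound)** *Let $\epsilon>0$.*

*(a) If $Q$ is a rational split of $P$, it is NP-hard to distinguish samples that realize $P$ exactly from samples on which every $g$ has $R(g)\ge\operatorname{val}(Q)-\epsilon$. This part does not require semicontinuity of $\ell$.*

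*(b) For every profile $P$ and every $\delta>0$, it is NP-hard to distinguish samples that $\delta$-realize $P$ from samples on which every $g$ has $R(g)\ge\Theta(P)-\epsilon$.*

We reduce from Smooth Label Cover. An instance is a regular graph $(V,E)$ with a map $\pi_{e,v}:[n]\to[k]$ for each edge $e$ and each endpoint $v$. A labeling $\lambda:V\to[n]$ satisfies $e=\{u,v\}$ if $\pi_{e,u}(\lambda(u))=\pi_{e,v}(\lambda(v))$.

**Smooth Label Cover** (Guruswami et al., 2016; stated in this form by Briët et al., 2017). *For every $\zeta>0$ there is $D$ such that, for every $\beta>0$, there are $n,k$ with the following property. It is NP-hard to distinguish satisfiable instances from instances in which every labeling satisfies less than a fraction $\zeta$ of the edges. This holds for instances in which:*

1. *for each $v$ and $j\ne j'$, at most a fraction $\beta$ of the edges at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$;*
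2. *every fiber of every $\pi_{e,v}$ has at most $D$ elements;*
3. *any fraction $\alpha$ of the vertices induces at least a fraction $\alpha^2/2$ of the edges.*

**Proof of Theorem 2.** Part (b) follows from (a) and the discretization in Appendix B. For (a), Step 1 constructs the sample and Step 2 treats satisfiable instances. Step 3 shows that a map with spread-out weights acts like a rounding. Step 4 shows that concentrated weights yield a labeling.

*Step 1: Construction of the sample.*

Let $\mathcal W$ be the space of arrays $(w_{v,j})_{v\in V,\,j\in[n]}$, with $w_{v,j}\in\mathbb R^K$, such that

$$\sum_{j\in\pi_{e,u}^{-1}(i)}w_{u,j}=\sum_{j\in\pi_{e,v}^{-1}(i)}w_{v,j}\qquad\text{for all }e=\{u,v\},\ i\in[k].\tag{8}$$

The orthogonal projection $\Pi$ onto $\mathcal W$ is rational and computable in polynomial time.

Choose a uniform vertex $v$, a type $(\mu,y)\sim Q$, and independent $z_1,\dots,z_n\sim\mu$. Let $\tilde x$ equal $(z_1,\dots,z_n)$ in block $v$ and zero elsewhere. The labeled example is $(\Pi\tilde x,y)$.

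Since $n$ is constant and $Q$ is rational, listing all outcomes with suitable multiplicities gives a sample of size $O(|V|)$ with exactly this distribution.

*Step 2: Satisfiable instances realize $P$.*

Let $\lambda$ satisfy all edges. For $p\in[K]$, put the $p$-th unit vector at each position $(v,\lambda(v))$ and zero elsewhere. This array satisfies (8), so its inner product with $\Pi\tilde x$ equals its inner product with $\tilde x$.

The $K$ arrays therefore define a linear map with $f(\Pi\tilde x)=z_{\lambda(v)}$. Its profile is exactly $P$.

*Step 3: Spread-out weights act like a rounding.*

On the examples from block $v$, any affine $g$ has the form

$$g(\Pi\tilde x)=b+\sum_{j=1}^nB_{v,j}z_j.\tag{9}$$

Because of the projection $\Pi$, the matrices $B_{v,j}\in\mathbb R^{J\times K}$ satisfy (8).

Approximate $\ell$ within $\epsilon/8$ by $[0,1]$-valued step functions. Use a common set of $q$ affine forms for all labels, with linear parts $a_1,\dots,a_q$. For a type $(\mu,y)$ and one of these vectors $a$, set

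$$d_{v,j}=C_\mu^{1/2}B_{v,j}^Ta,\qquad \sigma_v^2=\sum_j\|d_{v,j}\|^2.$$

Thus $\sigma_v^2$ is the variance of $a^Tg$ for this vertex and type. Call $v$ *heavy* for this type and form if $\|d_{v,j}\|>\tau\sigma_v$ for some $j$.

Suppose that $v$ is heavy for no type and no form. The vector $z_j-m_\mu$ lies in the range of $C_\mu$ and takes finitely many values. Hence

$$|a^TB_{v,j}(z_j-m_\mu)|\le c_Q\,\tau\sigma_v$$

for a constant $c_Q$ depending only on $Q$.

Consider the rounding

$$\theta_v=\Big(\sum_jB_{v,j},\ b,\ B_{v,1},\dots,B_{v,n}\Big),$$

which does not depend on the type. For each type, $G_{\theta_v}(m_\mu,C_\mu)$ has the same mean and covariance as (9). By Appendix A, we can choose $\tau=\tau(Q,q,\epsilon)$ so that the two distributions differ by at most $3^{-q}\epsilon/4$ on each of the at most $3^q$ sign cells. The average loss on block $v$ is then at least

$$\operatorname{val}(Q)-2\cdot\frac\epsilon8-\frac\epsilon4=\operatorname{val}(Q)-\frac\epsilon2.\tag{10}$$

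*Step 4: Few vertices are heavy.*

Let $T$ be the number of types. Choose, in this order,

$$\alpha=\frac{\epsilon}{2qT},\qquad \zeta=\frac{\alpha^2\tau^4}{64},\qquad D=D(\zeta),\qquad \beta=\frac{\alpha^2}{8}\Big(\frac{\tau^2}{64D^2}\Big)^2.$$

Assume that every labeling satisfies less than a fraction $\zeta$ of the edges. Fix a type and a form, and suppose that at least a fraction $\alpha$ of the vertices are heavy. For heavy $v$ define

$$\Lambda_v=\{j:\|d_{v,j}\|>\tau\sigma_v/2\},\qquad \Lambda'_v=\{j:\|d_{v,j}\|>\tau\sigma_v/(8D)\}.$$

Then $1\le|\Lambda_v|\le4/\tau^2$ and $|\Lambda'_v|\le64D^2/\tau^2$.

Call an edge *good* if both endpoints are heavy and $\pi_{e,v}$ is injective on $\Lambda'_v$ at each endpoint $v$. By property 1, injectivity fails for at most a fraction $\alpha^2/8$ of the edges at a heavy vertex. By regularity and property 3, at least a fraction $\alpha^2/4$ of all edges are good.

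Let $e=\{u,v\}$ be good, with $\sigma_u\ge\sigma_v$. Each fiber at $v$ contains at most one index of $\Lambda'_v$. By property 2, its indices outside $\Lambda'_v$ contribute total norm at most $\tau\sigma_v/8$. The corresponding statements hold at $u$.

Choose $j$ with $\|d_{u,j}\|>\tau\sigma_u$, and let $i=\pi_{e,u}(j)$. The sum over the fiber of $i$ at $u$ has norm greater than $7\tau\sigma_u/8$. The vectors $d_{v,j}$ satisfy (8), so the fiber of $i$ at $v$ has the same sum. It therefore contains an index $j'$ with

$$\|d_{v,j'}\|>\tfrac78\tau\sigma_u-\tfrac18\tau\sigma_v\ge\tfrac34\tau\sigma_v.$$

Thus $j\in\Lambda_u$ and $j'\in\Lambda_v$ satisfy $e$.

Label each heavy vertex independently and uniformly from $\Lambda_v$. The expected fraction of satisfied edges is at least $(\alpha^2/4)(\tau^2/4)^2=\zeta$, a contradiction.

Consequently, less than a fraction $qT\alpha=\epsilon/2$ of the vertices are heavy for some type and form. Together with (10), this gives $R(g)\ge\operatorname{val}(Q)-\epsilon$. ■

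## 4 Consequences for Support Vector Machines

### 4.1 Two Classes

Let $\mathcal Y=\{\pm1\}$. The *margin distribution* of a real affine function $f$ is the empirical distribution of $u_i=y_if(x^i)$. For a distribution $F$ with finitely many rational values and rational probabilities, define

$$h(F)=\min_{a\in\mathbb R}\ \mathbb E_{u\sim F}(1-au)_+.$$

**Theorem 3 (Optimality of the Hinge Loss)** *Consider samples on which some affine function has margin distribution $F$.*

*(a) Minimizing the hinge loss and then choosing the best offset gives a halfspace with error at most $h(F)/2$.*

*(b) For all $J$ and $\epsilon>0$, it is NP-hard to distinguish these samples from samples on which every Boolean function of $J$ halfspaces has error at least $h(F)/2-\epsilon$.*

**Proof.**

*Step 1: Upper bound.*

Linear programming finds an affine $g$ with average hinge loss at most $h(F)$. As in Kalai et al. (2008), draw a threshold $\vartheta$ uniformly from $[-1,1]$. The classifier $\operatorname{sign}(g-\vartheta)$ errs on $x^i$ with probability at most $(1-y_ig(x^i))_+/2$. The best threshold, found by sorting, therefore has error at most $h(F)/2$.

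*Step 2: Lower bound.*

Linear programming duality gives

$$h(F)=\max\Big\{\sum_u\nu(u):\ 0\le\nu\le F,\ \sum_uu\,\nu(u)=0\Big\}.\tag{11}$$

This is the buffered-probability interpretation of the hinge loss (Norton et al., 2017). Take a rational maximizer $\nu$ and write $h=h(F)$.

Define a split by choosing $y$ uniformly. With probability $h$, let $\mu$ be the distribution of $yu$ for $u\sim\nu/h$. Otherwise draw $u\sim(F-\nu)/(1-h)$ and let $\mu$ be the point mass at $yu$. The resulting profile has margin distribution $F$.

The first two types have opposite labels, weight $h/2$ each, mean zero and equal variance. Every rounding gives them the same output distribution. Thus $\operatorname{val}(Q)\ge h/2$ for the misclassification loss of every Boolean function of $J$ halfspaces. All these losses use the same $J$ coordinate forms, so one reduction from Theorem 2(a) covers them simultaneously. ■

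The S-SVM minimizes $\frac12\sum_i\langle w,x^i\rangle^2+M\sum_i\xi_i$, where the $\xi_i$ are the hinge slacks. On centered data, compare its solution with $af$, where $a$ attains $h(F)$. After the choice of offset, its error is at most

$$\frac{h(F)}2+\frac{a^2\,\mathbb E_Fu^2}{4M}.$$

It thus comes within $\epsilon$ of the limit for a value of $M$ that depends only on $F$ and $\epsilon$. No knowledge of the scale or dimension of the data is needed.

### 4.2 The Range and the Sphered Objective

**Corollary 4 (Relative Margin)** *Let $\rho\ge1$ and $0<\eta<1$. Suppose that some affine $f$ has $y_if(x^i)\ge1$ on all but at most $\eta L$ points and satisfies one of the conditions below. The corresponding error is attainable in polynomial time. Improving on it by any constant is NP-hard, even with a function of a fixed number of halfspaces.*

| Condition on $f$ | Exact limit |
|---|---|
| Range: $\max_i\lvert f(x^i)\rvert\le\rho$ | $\frac12\min\{1,\ (1+\rho)\eta\}$ |
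| Mean square: $\frac1L\sum_if(x^i)^2\le\rho^2$ | $\frac12\min\{1,\ \eta+\sqrt{\eta(\rho^2-1+\eta)}\}$ |

**Proof.** The zero function has hinge loss $1$. Under the range condition, $f$ has hinge loss at most $(1+\rho)\eta$.

Under the second condition, let $\eta'\le\eta$ be the fraction of margin violations. They contribute at most $\rho^2-1+\eta'$ to the mean square. By Cauchy–Schwarz, the hinge loss is at most $\eta'+\sqrt{\eta'(\rho^2-1+\eta')}$, which increases with $\eta'$. Step 1 above gives both upper bounds.

For hardness, let $F$ put mass $1-\eta$ at $1$ and mass $\eta$ at $-s$, where $\eta(1+s)\le1$. By (11), $h(F)=\eta(1+s)$. The two conditions allow $s\le\rho$ and $s\le\sqrt{(\rho^2-1+\eta)/\eta}$, respectively. Take the largest permitted $s$, approximate $s$ and $\eta$ from below by rationals, and apply Theorem 3(b). ■

For example, with range $\rho=9$ and 5% margin violations, the limit is 25% error. With 10% violations, it is NP-hard to beat guessing.

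The hard samples are centered and their $f$ has zero offset. The lower bounds therefore apply to the range and the objective as Hochreiter et al. define them.

### 4.3 More Classes

Suppose there are $c\ge2$ equally frequent classes. The learner produces $c$ scores and predicts the class with the largest one. Guessing has error $1-1/c$.

**Theorem 5 (Two-Moment Criterion)** *We have $\Theta(P)=1-1/c$ if and only if, under $P$, all classes have the same output mean and the same output covariance. Otherwise $\Theta(P)<1-1/c$.*

**Proof.** A constant prediction shows that $\Theta(P)\le1-1/c$. If the moments agree, use the split in which $\mu$ is the conditional distribution of $t$ given $y$. The output of every rounding is then independent of $y$, so equality holds.

Conversely, let $Q$ attain $\Theta(P)=1-1/c$. Fix $a\in\mathbb R^K$ and draw $s\sim\mathcal N(a^Tm_\mu,a^TC_\mu a)$. Let $\vartheta$ not be an atom of $s$. Give class $y$ the score $s-\vartheta$, class $y'$ the score $\vartheta-s$, and all other classes the score $-1$. This is a rounding, with accuracy

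$$\frac1c\Big(1+\Pr(s>\vartheta\mid y)-\Pr(s>\vartheta\mid y')\Big).$$

The accuracy is at most $1/c$ for every ordered pair $y\ne y'$. Hence $s$ has the same distribution in all classes. Its first two moments in class $y$ are those of $a^Tt$ given $y$. Since $a$ was arbitrary, the means and covariances agree. ■

This separates two classes from three. Let $v_y=e_y-\mathbf 1/c$ and let $\rho>1$ be rational. In class $y$, let the output be $v_y$ with probability $\rho/(1+\rho)$ and $-\rho v_y$ otherwise. The profile is symmetric in the classes. Its class means vanish and its covariances are $\rho v_yv_y^T$.

For $c=2$ the covariances agree, so beating guessing is NP-hard. For $c\ge3$ they differ, so the moment machine beats guessing by a constant on every sample with this profile.

Convex loss minimization has no such guarantee. On the sample $x^i=t^i$ every class has mean zero. By Jensen's inequality, the constant map $b$ is at least as good as $x\mapsto Ux+b$ for every loss that is convex in the scores.

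### 4.4 Test Error and Kernels

The classification limits also hold for distribution-free learning with these hypotheses. A sample of size polynomial in $N$ gives uniform convergence of the errors and $\delta$-realizes the population profile. Conversely, a learner can be run on the uniform distribution over a hard sample. Beating the limit in polynomial time would therefore put NP in BPP.

The restriction to a fixed number of linear outputs is essential. By Weierstrass approximation, there is an odd polynomial $p$ with $p\ge1$ on $[1,\rho]$ and $|p|\le1+2\epsilon$ on $[-\rho,\rho]$. Under the range condition, $p\circ f$ has hinge loss at most $(2+2\epsilon)\eta$. Hinge minimization over polynomial features of this fixed degree then gives error at most $(1+\epsilon)\eta$. This is the approximation argument of Kalai et al. (2008) and Shalev-Shwartz et al. (2011).

## 5 Conclusion

Given the output distribution of a linear classifier, formula (1) is the least risk that a polynomial-time learner with a fixed number of linear outputs can guarantee, unless NP is contained in BPP. It is attained from first and second moments alone. For binary margin distributions the formula reduces to half the hinge loss, and the sphered SVM reaches it. With three or more classes, the moment machine can succeed where every convex loss fails.

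## A Normal Approximation

*For every $q$ and $\epsilon'>0$ there is $\tau'>0$ with the following property. Let $S\in\mathbb R^q$ be a sum of independent centered vectors, each bounded by $\tau'$ in maximum norm. Suppose that every coordinate of $S$ has variance $0$ or $1$. Then $S$ and the centered Gaussian with the same covariance differ by at most $\epsilon'$ on every product of intervals.*

Otherwise there is a sequence of counterexamples with $\tau'\to0$. Pass to a subsequence on which the covariances converge and the set of zero-variance coordinates is fixed. Delete those coordinates, which vanish under both distributions.

By the Lindeberg–Feller theorem, the sums and the Gaussians converge to the same limit. Its marginals are continuous, so the convergence is uniform over products of intervals, even if its covariance is singular. This is a contradiction.

Step 3 of Theorem 2 applies this statement to the centered and normalized forms $a^Tg$, with $\tau=\tau'/c_Q$.

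## B Discretizing a Split

Let $Q$ be a split of $P$ and let $\epsilon,\delta>0$, with $\delta$ rational. We construct a rational split $Q'$ of a nearby profile $P'$ such that $\operatorname{val}(Q')\ge\operatorname{val}(Q)-\epsilon$ and every sample that realizes $P'$ exactly also $\delta$-realizes $P$. Theorem 2(a), applied to $Q'$, then gives Theorem 2(b).

Let $\omega$ be uniform on $[-\delta,\delta]^K$ and put

$$\psi_\theta(\mu,y)=\mathbb E_\omega\,\mathbb E_{s\sim G_\theta(m_\mu+\omega,\,C_\mu)}\ell(s,y).$$

Since $\omega$ only changes the offset, $\mathbb E_Q\psi_\theta\ge\operatorname{val}(Q)$ for every $\theta$.

The functions $\psi_\theta$ are equicontinuous in $\mu$ on each open face of the simplex. To see this, suppose that $(1-\beta)\mu\le\mu'\le(1+\beta)\mu$ for a small $\beta$. The distributions of $m_\mu+\omega$ and $m_{\mu'}+\omega$ are then within $O(\beta/\delta)$ in total variation. Since a variance is a minimal mean square, also

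$$(1-\beta)C_\mu\preceq C_{\mu'}\preceq(1+\beta)C_\mu.$$

The map $C\mapsto\sum_jB_jCB_j^T$ preserves these inequalities. The two centered Gaussians in $\mathbb R^J$ therefore have the same support and are within $O(\beta)$ in total variation. Neither estimate depends on $\theta$.

There are finitely many open faces. Each is a countable union of compact sets and has dense rational points. We can therefore move the mass of $Q$ to finitely many rational pairs and round their weights, changing every $\mathbb E\psi_\theta$ by at most $\epsilon/2$ and the profile by at most $\delta$ in total variation.

Finally, divide $[-\delta,\delta]^K$ into $H^K$ equal cubes and replace $\omega$ by the center of its cube. Approximate $\ell$ within $\epsilon/8$ by step functions with $q$ forms. For fixed $\theta$ and fixed Gaussian noise, each form is an affine function of $\omega$. Its sign is nonconstant on only a fraction $O(1/H)$ of the cubes. The replacement thus costs at most $\epsilon/4+O(q/H)\le\epsilon/2$ for large $H$, uniformly in $\theta$.

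Let $Q'$ be the resulting distribution of pairs, with each $\mu$ translated by the discretized $\omega$. Its outputs lie within $\delta$ of $\Sigma$, and it has the required properties.

## References

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

S. Ben-David and H. U. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

J. Briët, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing*, 13, 2017.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

I. Diakonikolas, D. M. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

V. Feldman, P. Gopalan, S. Khot, and A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. *SIAM Journal on Computing*, 39(2), 2009.

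S. Ghoshal and R. Saket. Hardness of learning DNFs using halfspaces. In *STOC*, 2021.

V. Guruswami and P. Raghavendra. Hardness of learning halfspaces with noise. *SIAM Journal on Computing*, 39(2), 2009.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 12(1), 2016.

S. Hochreiter, J. Mohr, and K. Obermayer. Sphered support vector machine. Manuscript, Technische Universität Berlin.

A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *Journal of Computer and System Sciences*, 77(1), 2011.

M. Norton, A. Mafusalov, and S. Uryasev. Soft margin support vector classification as buffered probability minimization. *Journal of Machine Learning Research*, 18, 2017.

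P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? In *STOC*, 2008.

S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM Journal on Computing*, 40(6), 2011.

P. K. Shivaswamy and T. Jebara. Maximum relative margin and data-dependent regularization. *Journal of Machine Learning Research*, 11, 2010.
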